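\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{The Optimized Costa-EPI Bound for the Two-User Gaussian Fading Broadcast Channel Is Within One Bit of Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the real two-user Gaussian broadcast channel with private messages and i.i.d.\ fading known only at the receivers. Jafarian and Vishwanath used Costa's entropy power inequality (Costa-EPI) to bound $R_1+wR_2$, $w\ge1$, by a minimax problem, and obtained explicit bounds under a feasibility condition. We optimize their bound without that condition and show that the result exceeds the weighted sum-capacity by less than $0.942$ bit. This holds for every power, every $w\ge1$ and all fading laws with finite single-user capacities. In particular, the capacity region is determined to within $0.471$ bit per user. Examples show that the gap in $R_1+wR_2$ can approach $1/2$ bit, and that it can exceed $0.06$ bit when the bounds for both orderings of the receivers are combined.
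\end{abstract}

\section{Introduction}
When a transmitter does not know the fades seen by its two receivers, the Gaussian broadcast channel need not be degraded, and its capacity region is unknown in general. Jafarian and Vishwanath \cite{JV}, extending their work on one-sided fading \cite{JV08}, relaxed the K\"orner--Marton outer bound by means of Costa-EPI. When a certain linear program is feasible, their bound takes a Gaussian form. Superposition coding then meets it if a decodability condition also holds.

Such results cannot extend to all fading laws, because Gaussian superposition can be suboptimal even on degraded channels \cite{AZ}. However, the appendix of \cite{JV} contains a minimax problem that bounds the rates whether or not the linear program is feasible. That problem is left unsolved there. We solve it, and ask how much any other converse could gain over it.

The closest earlier results concern a different outer bound. Tse and Yates \cite{TY} showed that a superposition of binary signals comes within $6.386$ bits/s/Hz per user of a channel-enhancement bound. Yates and Lei \cite{YL} lowered this to $5.443$, the smallest published gap for general fading that we know of. Per real channel use, these figures are about $3.19$ and $2.72$ bits per user. The latter allows an error of about $2.72(1+w)$ bits in $R_1+wR_2$. Recent work on general discrete broadcast channels shows that Marton's inner bound can be loose \cite{HLL} and gives a capacity formula with unbounded auxiliary alphabets \cite{SaSm}. Neither result gives an estimate for the present channel.

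For the model of Section II, we prove the following.
\begin{itemize}
\item The best bound available in the framework of \cite{JV} is a one-dimensional integral (Theorem \ref{th:outer}).
\item No converse can lower this bound by $0.942$ bit, for any $w\ge1$ (Theorem \ref{th:main}). This reduces the gap per user from $2.72$ to $0.471$ bit. A guarantee independent of $w$ is impossible for the bound of \cite{TY} (Remark \ref{rem:ty}).
\item For some channels the bound can be lowered by nearly $1/2$ bit (Theorem \ref{th:ex}). The worst-case gap therefore lies between $0.5$ and $0.942$ bit. We do not determine its exact value.
\end{itemize}

Section II fixes the model. Section III recalls the tools and states the main results. Section IV describes the coding scheme behind Theorem \ref{th:main}. The longer proofs are in the appendix.

\section{Channel Model}
Receiver $k\in\{1,2\}$ observes
\[
Y_k=\sqrt{S_k}\,X+Z_k ,
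\]
where the real input $X$ has average power at most $Q>0$ and $Z_k$ is standard Gaussian. In the notation of \cite{JV}, $S_1=H^2$ and $S_2=G^2$. Gains and noises are i.i.d.\ in time, and the gains, the noises and the input are independent. Receiver $k$ knows its own gains, and the transmitter knows only their laws. Each receiver wants an independent private message.

The gains $S_k\ge0$ may have any laws with $\E\ln(1+S_k)<\infty$. Rates are in nats per real channel use unless bits are mentioned. We write $R^*(w)$ for the maximum of $R_1+wR_2$ over the capacity region, and always take $w\ge1$. The other weights are covered by exchanging the receivers.

\section{Background \& Main Result}
\subsection{Definitions and Background}
Put
\[
C(s)=\tfrac12\ln(1+Qs),\qquad C_k=\E\,C(S_k),\qquad
\phi(s)=\Prob(S_1>s)-w\Prob(S_2>s).
\]
Throughout, $Z$ is an independent standard Gaussian variable. We use four known results. The first two are taken in their usual form for power-constrained channels \cite{EK}, with inputs and auxiliaries independent of the gains and noises, and $\E X^2\le Q$.

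\emph{K\"orner--Marton outer bound} \cite{Marton}, as used in \cite{JV}:
\begin{equation}\label{eq:km}
R^*(w)\le\sup_{U,X}\ \{I(X;Y_1|U,S_1)+wI(U;Y_2|S_2)\}.
\end{equation}

\emph{Marton's inner bound} \cite{Marton}: for any $(U,V,X)$ with $V$ finite, the pair
\begin{equation}\label{eq:marton}
R_1=I(V;Y_1|S_1)-I(V;U),\qquad R_2=I(U;Y_2|S_2)
\end{equation}
is achievable if $R_1\ge0$. Since $R_2\le C_2$, we have $R_1+wR_2\le R^*(w)$ also when $R_1<0$.

\emph{Costa-EPI} \cite{Costa}, in the conditional form of \cite[Lemma 1]{JV}: the function $t\mapsto e^{2h(X+\sqrt tZ|U)}$ is concave on $t>0$.

\emph{Derivatives in the gain} \cite{GSV,GWSV}: for scalar $X$, $s>0$ and $Y=\sqrt sX+Z$,
\begin{equation}\label{eq:immse}
\frac{d}{ds}I(X;Y)=\tfrac12\E\Var(X|Y),\qquad
\frac{d}{ds}\E\Var(X|Y)=-\E\big[\Var(X|Y)^2\big].
\end{equation}

Let $\cF$ be the set of functions $f$ on $[0,\infty)$ for which $e^{2f}$ is concave and $1\le e^{2f(s)}\le1+Qs$. The \emph{optimized Costa-EPI bound} is
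\begin{equation}\label{eq:B}
B(w)=wC_2+\sup_{f\in\cF}\ \{\E f(S_1)-w\E f(S_2)\}.
\end{equation}
Let $\hat B(w)$ be the same quantity with the receivers exchanged. Let $\cO$ be the set of nonnegative pairs with $R_1+wR_2\le B(w)$ and $wR_1+R_2\le\hat B(w)$ for all $w\ge1$.

\subsection{Main Result}
For $x>0$ and $\tau\in[0,\infty]$, define
\[
r_\tau(w,x)=\int_0^\tau\frac{\phi(s)}{(1+xs)^2}\,ds
=\E\frac{\min(S_1,\tau)}{1+x\min(S_1,\tau)}
-w\E\frac{\min(S_2,\tau)}{1+x\min(S_2,\tau)} .
\]
This is the function $r(w,x)$ of \cite{JV} with both gains clipped at $\tau$.

\begin{thm}\label{th:outer}
For every $w\ge1$,
\[
R^*(w)\le B(w)=wC_2+\frac12\int_0^Q\max_{0\le\tau\le\infty}r_\tau(w,x)\,dx .
\]
If the gains take finitely many positive values, then $B(w)$ is the infimum of the bounds given by the minimax problem of \cite{JV}, over all choices of virtual (zero-probability) fades.
\end{thm}
\noindent\emph{Proof:} Given in the appendix.

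Our main result is a matching lower bound on capacity. Set
\begin{equation}\label{eq:Delta}
\beta=\frac{\pi}{\sqrt{96(\ln2)^3}},\qquad
\Delta=1+\ln\beta+\frac{2}{27\beta^2}.
\end{equation}
Numerically, $\Delta=0.6522\ldots$ nat, which is less than $0.942$ bit.

\begin{thm}\label{th:main}
For every channel of Section II and every $w\ge1$,
\[
B(w)-\Delta\le R^*(w)\le B(w).
\]
\end{thm}
\noindent\emph{Proof:} Given in the appendix, using the scheme of Section IV.

\begin{cor}
If $(R_1,R_2)\in\cO$, then $\big((R_1-\Delta/2)^+,(R_2-\Delta/2)^+\big)$ is achievable.
\end{cor}
\begin{proof}
Since $B(w)\le C_1+wC_2$, letting $w\to\infty$ gives $R_2\le C_2$. Likewise $R_1\le C_1$. This settles the case in which one reduced rate is zero. Otherwise each weighted sum drops by $(1+w)\Delta/2\ge\Delta$. By Theorem \ref{th:main} for both orderings, the reduced pair satisfies every supporting inequality of the capacity region, which is closed and convex.
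\end{proof}

\begin{rem}\label{rem:ty}
The bound of \cite{TY} equals $wC_2+\int_0^\infty\phi(s)^+C'(s)\,ds$. It is never smaller than $B(w)$, by Lemma \ref{lem:v} below. Its gap is unbounded in $w$ even without fading. Take $S_1=\gamma>1$ and $S_2=1$, for which \cite{EK}
\[
R^*(w)=wC(1)+\tfrac12\max_{0\le x\le Q}\{\ln(1+\gamma x)-w\ln(1+x)\}.
\]
The bound of \cite{TY} is then $wC(1)+C(\gamma)-C(1)$. For $w>1$, as $\gamma,Q\to\infty$, the difference tends to $\frac12[w\ln w-(w-1)\ln(w-1)]\ge\frac12\ln w$.
\end{rem}

The next theorem limits how much $\Delta$ could be reduced.

\begin{thm}\label{th:ex}
(a) Let $S_1=1$, and let $S_2$ equal $0$ or $\gamma>1$ with equal probabilities. Then
\[
B(1)-R^*(1)\ge\frac14\ln\frac{1+Q\gamma}{(1+Q)(1+\gamma/4)} .
\]
The right side tends to $1/2$ bit as $Q,\gamma\to\infty$.

(b) Let $(S_1,S_2)$ equal $(2,2)$ with probability $\epsilon\in(0,1)$ and $(1,0)$ otherwise. This channel is degraded. For $w=(1+\epsilon)/(2\epsilon)$, some $(R_1,R_2)\in\cO$ satisfies
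\[
R_1+wR_2-R^*(w)\ge\frac{1-\epsilon}{4}\Big(\ln\frac{32}{27}-\frac1Q\Big).
\]
The right side exceeds $0.06$ bit for small $\epsilon$ and large $Q$.
\end{thm}
\noindent\emph{Proof:} Given in the appendix.

The loss in (a) is detected by the other ordering of the receivers. The loss in (b) is missed by both orderings. We prove it from a restriction on scalar inputs that Costa-EPI does not capture.

\section{Achievable Scheme}
The Gaussian superposition scheme of \cite{JV} cannot give Theorem \ref{th:main}. One of its receivers decodes both messages, so its sum rate is at most $\max(C_1,C_2)$. In Theorem \ref{th:ex}(a) with $C(\gamma)=2C(1)$, this maximum is $C(1)$, whereas $B(1)\ge\frac32C(1)$.

We keep the input exactly Gaussian and divide its binary digits between the users. Assigning digits to users is the idea of \cite{TY}. Their input is uniform, however, and its shaping loss at Receiver 2 would be multiplied by $w$. The digits of a Gaussian variable are dependent, and we pay for this through Marton's binning. We also use a dither as in \cite{Ziv}, and Gray labels estimated one at a time as in \cite{CTB}.

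Let $\cT$ be a finite union of intervals inside a compact subset of $(0,\infty)$, with total length $P$. Draw $\xi$ uniformly from $[0,1)$. For $j\in\mathbb Z$, set
\[
d_j=2^{j+\xi},\qquad t_j=\frac{d_j^2}{8\ln2},\qquad J=\{j:t_j\in\cT\}.
\]
The finite set $J$ lists the digits given to User 1. Fix an integer $m$ with $m\ge j+2$ for all $j\in J$ and all $\xi$. Draw a dither $D$ uniformly from $[0,d_m)$. Let $X\sim\mathcal N(0,Q)$ be independent of $(\xi,D)$, and define
\begin{gather*}
b_j=\lfloor (X+D)/d_j\rfloor\bmod2,\qquad L=\sum_{j\in J}d_jb_j,\\
U=X+D-L,\qquad V=(b_j\oplus b_{j+1})_{j\in J}.
\end{gather*}
Thus $U$ carries the natural digits outside $J$, and $V$ carries the Gray digits inside $J$. Natural labels make the interference power at Receiver 2 additive over digits. Gray labels change half as often, so Receiver 1 can estimate them more reliably.

Each fixed value of $(\xi,D)$ gives a pair (\ref{eq:marton}) at power $Q$. Let $(\bar R_1,\bar R_2)$ be the average of these pairs. Then $\bar R_1+w\bar R_2\le R^*(w)$. To describe the averages, define
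\begin{align}
\Gamma(\sigma)&=I(L;\sqrt\sigma L+Z\mid\xi),\notag\\
F(\sigma)&=\min_{c\ge0}\Big\{\int_{\cT\cap(c,\infty)}\frac{dt}{2t}
+\frac12\ln\big(1+\sigma\,|\cT\cap(0,c]|\big)\Big\},\label{eq:F}
\end{align}
where $|\cdot|$ denotes the length of a subset of the line.

\begin{thm}\label{th:scheme}
We have $\Gamma\le F$, and $\Gamma(\sigma)-\frac12\ln(1+P\sigma)$ is nonincreasing. Moreover,
\begin{align*}
\bar R_1&\ge\E F(S_1+1/Q)-\Gamma(1/Q)-\Delta,\\
\bar R_2&=C_2-\E\,\Gamma(S_2+1/Q)+\Gamma(1/Q).
\end{align*}
\end{thm}
\noindent\emph{Proof:} Given in the appendix.

Theorem \ref{th:main} follows by choosing $\cT$ so that $F(s+1/Q)-F(1/Q)$ nearly attains the supremum in (\ref{eq:B}).

\begin{thebibliography}{99}
\bibitem{JV} A. Jafarian and S. Vishwanath, ``The two-user Gaussian fading broadcast channel,'' arXiv:1102.3216, 2011.
\bibitem{JV08} A. Jafarian and S. Vishwanath, ``On the capacity of one-sided two user Gaussian fading broadcast channels,'' arXiv:0810.0503, 2008.
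\bibitem{AZ} E. Abbe and L. Zheng, ``A coordinate system for Gaussian networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{TY} D. Tse and R. Yates, ``Fading broadcast channels with state information at the receivers,'' arXiv:0904.3165, 2009.
\bibitem{YL} R. Yates and J. Lei, ``Gaussian fading broadcast channels with CSI only at the receivers: An improved constant gap,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{HLL} M. Huang, Y. Liu and Y. Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{SaSm} F. Salek and G. Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{Marton} K. Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
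\bibitem{Costa} M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{GWSV} D. Guo, Y. Wu, S. Shamai and S. Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{Ziv} J. Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{CTB} G. Caire, G. Taricco and E. Biglieri, ``Bit-interleaved coded modulation,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{BS} R. Bustin and S. Shamai, ``MMSE of `bad' codes,'' arXiv:1106.1017, 2011.
\bibitem{McK} H. P. McKean, ``Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas,'' \emph{Arch. Rational Mech. Anal.}, vol. 21, 1966.
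\end{thebibliography}

\appendix

We first parametrize $\cF$. The monotonicity in the next lemma is the single-crossing property of \cite{GWSV}. Step functions $v$ give the information curves of Gaussian superposition codes \cite{BS}.

\begin{lem}\label{lem:v}
The members of $\cF$ are exactly the functions
\begin{equation}\label{eq:v}
f(s)=\frac12\int_0^s\frac{v(u)}{1+uv(u)}\,du
\end{equation}
with $v:[0,\infty)\to[0,Q]$ nonincreasing. In particular, $0\le f'\le C'$. If $\tau(x)=\sup\{s:v(s)>x\}$, with $\sup\emptyset=0$, then
\begin{equation}\label{eq:layers}
f(s)=\frac12\int_0^{\infty}\frac{\min(s,\tau(x))}{1+x\min(s,\tau(x))}\,dx .
\end{equation}
\end{lem}
\begin{proof}
Let $f\in\cF$ and $N=e^{2f}$. Since $N$ is concave and bounded below, its right derivative $N'$ is nonnegative and nonincreasing. Also $N'\le Q$. The intercept $N(s)-sN'(s)$ of the tangent is nondecreasing and at least $1$. Hence $v=N'/(N-sN')$ is nonincreasing with values in $[0,Q]$, and $2f'=N'/N=v/(1+sv)$.

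Conversely, if $v$ is a step function, then $e^{2f}$ is continuous and piecewise linear, and its slope decreases at each step. It lies between $1$ and $1+Qs$. General $v$ follows by pointwise approximation.

For (\ref{eq:layers}), write $v/(1+uv)=\int_0^v(1+ux)^{-2}dx$ and exchange the integrals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:outer}]
\emph{The outer bound.} Given $(U,X)$, let $f(s)=I(X;\sqrt sX+Z|U)$. Then $0\le f\le C$ and
\[
e^{2f(s)}=\frac{s}{2\pi e}\,e^{2h(X+Z/\sqrt s\,|U)} .
\]
If $\psi$ is concave on $(0,\infty)$, so is $s\psi(1/s)$. Costa-EPI therefore gives $f\in\cF$. The expression in (\ref{eq:km}) equals
\begin{equation}\label{eq:kmf}
wI(X;Y_2|S_2)+\E f(S_1)-w\E f(S_2),
\end{equation}
which is at most $B(w)$.

\emph{The integral formula.} By (\ref{eq:layers}),
\[
\E f(S_1)-w\E f(S_2)=\frac12\int_0^Qr_{\tau(x)}(w,x)\,dx .
\]
Every nonincreasing $\tau:(0,Q)\to[0,\infty]$ arises from some $f\in\cF$, up to a null set. Since $r_\tau$ is continuous in $\tau\in[0,\infty]$, it has a largest maximizer. It suffices to show that this maximizer is nonincreasing in $x$.

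Let $x<x'$, and let $\tau'$ be a maximizer at $x'$. Then $\kappa(s)=r_{\tau'}(w,x')-r_s(w,x')$ is nonnegative. The function $\eta(s)=(1+x's)^2/(1+xs)^2$ is increasing and bounded. For $u<\tau'$, integration by parts gives
\[
r_{\tau'}(w,x)-r_u(w,x)=\eta(u)\kappa(u)+\int_u^{\tau'}\kappa(s)\eta'(s)\,ds\ge0 .
\]
So the largest maximizer at $x$ is at least $\tau'$.

\emph{Comparison with \cite{JV}.} List the real and virtual gains of Receiver 1 as $s_1<\dots<s_n$, with probabilities $p_i\ge0$. Let $S_2=g_j^2$ with probability $q_j$. Subtract the noise entropy from each entropy variable of \cite{JV}, and call the result $y_i$. Replace their matrix $A$ by $a_{ij}=A_{ij}g_j^2/s_i$. Their bound becomes
\begin{equation}\label{eq:jv}
wC_2+\min_a\max_y\Big\{\sum_ip_iy_i-\frac w2\sum_jq_j\ln\sum_ia_{ij}e^{2y_i}\Big\}.
\end{equation}
Here each column of $a$ is a probability vector with $\sum_ia_{ij}s_i=g_j^2$. The constraints on $y$ are $0\le y_i\le C(s_i)$ and
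\[
2y_i\ge\ln\big(1-s_i/s_k+(s_i/s_k)e^{2y_k}\big)\qquad(i<k).
\]
For $f\in\cF$, concavity of $e^{2f}$ shows that $y_i=f(s_i)$ is feasible and that $\sum_ia_{ij}e^{2y_i}\le e^{2f(g_j^2)}$. Hence (\ref{eq:jv}) is at least $B(w)$.

For the reverse inequality, add virtual gains $1/\ell$ and $\ell$, with $\ell$ large. Both feasible sets are compact and convex. The objective is continuous, convex in $a$ and concave in $y$, so the minimum and maximum may be exchanged. Let $y$ be a maximizer of the exchanged problem, and let $N_\ell$ be the least concave majorant of the points $(s_i,e^{2y_i})$. Minimizing over $a$ turns the inner sum into $N_\ell(g_j^2)$. Thus (\ref{eq:jv}) is at most
\[
wC_2+\tfrac12\E\ln N_\ell(S_1)-\tfrac w2\E\ln N_\ell(S_2).
\]
The functions $N_\ell$ are concave and lie between $1$ and $1+Qs$ on $[1/\ell,\ell]$. Along a subsequence $\ell\to\infty$, they converge pointwise to $e^{2f}$ for some $f\in\cF$. The infimum of (\ref{eq:jv}) is therefore at most $B(w)$.
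\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We use Theorem \ref{th:scheme}, which is proved independently below.

\emph{Step 1: simplifying the curve.} By Lemma \ref{lem:v}, the objective in (\ref{eq:B}) is
\begin{equation}\label{eq:obj}
\frac12\int_0^\infty\phi(s)\frac{v(s)}{1+sv(s)}\,ds .
\end{equation}
Let $s_0=\min\{s\ge0:w\Prob(S_2>s)\le1\}$. Then
\begin{equation}\label{eq:s0}
w\Prob(S_2\le s_0)\ge w-1,
\end{equation}
and $\phi<0$ on $[0,s_0)$. Replacing $v(s)$ by $v(\max(s,s_0))$ therefore cannot decrease (\ref{eq:obj}).

The new function is the almost-everywhere limit of the step functions
\[
(1-1/n)\,v\big(s_0+\lceil n(s-s_0)^+\rceil/n\big)\,\mathbf 1\{s\le s_0+n\}.
\]
Since $\int|\phi|C'\le C_1+wC_2$, dominated convergence applies to (\ref{eq:obj}). It is thus enough to prove
\begin{equation}\label{eq:goal}
R^*(w)\ge wC_2+\E f(S_1)-w\E f(S_2)-\Delta
\end{equation}
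when $v$ has finitely many steps, is constant on $[0,s_0]$, vanishes eventually, and has $v(0)<Q$. The case $v=0$ is trivial, so assume $v(0)>0$.

\emph{Step 2: choosing the digits.} For $\sigma\ge0$, put
\[
\tilde v(\sigma)=\frac{v(s)}{1-v(s)/Q},\qquad s=(\sigma-1/Q)^+ .
\]
This is a nonincreasing step function. It equals $P:=\tilde v(0)$ on $[0,s_0+1/Q]$. Define $\tilde f$ and $\tilde\tau$ from $\tilde v$ as in Lemma \ref{lem:v}. For $\sigma=s+1/Q$ we have $\tilde v(\sigma)/(1+\sigma\tilde v(\sigma))=v(s)/(1+sv(s))$. Hence
\begin{equation}\label{eq:shift}
f(s)=\tilde f(s+1/Q)-\tilde f(1/Q).
\end{equation}

For $0<x<P$, let $t(x)=x+1/\tilde\tau(x)$. On this interval $\tilde\tau$ is nonincreasing and takes finitely many positive finite values. So $t$ is strictly increasing and is a translation on each of finitely many intervals. Take $\cT$ to be its image, which has length $P$.

The identity (\ref{eq:layers}) does not depend on the bound $v\le Q$. Applied to $\tilde v$, it gives, for $\sigma>0$,
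\[
\tilde f(\sigma)=\frac12\int_0^P\frac{dx}{\max\{t(x),\,x+1/\sigma\}}
=\min_{0\le x_0\le P}\Big\{\int_{x_0}^P\frac{dx}{2t(x)}+\frac12\ln(1+\sigma x_0)\Big\}.
\]
Indeed, every $x_0$ gives an upper bound, and $x_0=\tilde v(\sigma)$ gives equality. Changing variables from $x$ to $t$ shows that $\tilde f$ is the function $F$ of (\ref{eq:F}).

\emph{Step 3: adding the rates.} Put $\delta=F-\Gamma$. By Theorem \ref{th:scheme} and (\ref{eq:shift}),
\begin{align*}
\bar R_1+w\bar R_2\ge{}& wC_2+\E f(S_1)-w\E f(S_2)-\Delta\\
&+w\E\,\delta(S_2+1/Q)-(w-1)\delta(1/Q).
\end{align*}
We have $\delta\ge0$ everywhere. On $[0,s_0+1/Q]$ we have $F(\sigma)=\frac12\ln(1+P\sigma)$, so $\delta$ is nondecreasing there. By (\ref{eq:s0}),
\[
w\E\,\delta(S_2+1/Q)\ge w\Prob(S_2\le s_0)\,\delta(1/Q)\ge(w-1)\delta(1/Q).
\]
This proves (\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
Both parts use the function $f_0(s)=C(\min(s,1))$, which lies in $\cF$.

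(a) Choosing $f_0$ in (\ref{eq:B}) gives $B(1)\ge\frac12C(\gamma)+\frac12C(1)$. For any $f\in\cF$, write $e^{2f(1)}=1+x$. Concavity gives $e^{2f(\gamma)}\le1+\gamma x$. Applying Theorem \ref{th:outer} with the receivers exchanged,
\[
R^*(1)\le\hat B(1)\le C(1)+\sup_{x\ge0}\frac14\ln\frac{1+\gamma x}{(1+x)^2}
\le C(1)+\frac14\ln(1+\gamma/4).
\]
Subtracting proves (a).

(b) Take $R_1=C(1)$ and $R_2=\epsilon(C(2)-C(1))$. This pair equals $(\E f_0(S_1),\,C_2-\E f_0(S_2))$, so it satisfies every bound $B$. Also $R_1+R_2=C_1$, and $\hat B(w')\ge w'C_1$ for all $w'\ge1$. Hence the pair lies in $\cO$.

Fix $(U,X)$. Let $f(s)=I(X;\sqrt sX+Z|U)$ and $\rho(s)=2sf'(s)$. By (\ref{eq:immse}) and linear estimation, $0\le\rho(s)\le Qs/(1+Qs)$. We claim that
\begin{equation}\label{eq:scalar}
s\,(1+\rho(s))\ \text{ is nondecreasing in } s.
\end{equation}
This property is preserved by averaging over $U$, so we may take $U$ constant. Let $p$ be the density of $Y=\sqrt sX+Z$, and put $\psi=p'/p$ and $M=\Var(Z|Y)=s\Var(X|Y)$. Differentiating $p$ gives
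\[
\psi(Y)=-\E[Z|Y],\qquad (\psi'+\psi^2)(Y)=\E[Z^2-1|Y],\qquad \psi'(Y)=M-1 .
\]
All these variables have moments of every order. Integrating $(\psi^3p)'$ over the line, as in \cite{McK}, gives $3\E[\psi^2\psi']=-\E\psi^4$. Therefore
\[
2=\E(Z^2-1)^2\ge\E(\psi'+\psi^2)^2=\E(\psi')^2+\tfrac13\E\psi^4\ge\E(M-1)^2 .
\]
Since $\E M=\rho$, this says $\E M^2\le1+2\rho$. By (\ref{eq:immse}), $s\rho'=\rho-\E M^2\ge-1-\rho$, which proves (\ref{eq:scalar}).

Put $\lambda=(1-\epsilon)/2$. For the stated $w$, the function $\phi$ equals $\lambda$ on $(0,1)$, $-\lambda$ on $(1,2)$, and $0$ afterwards. Also $R_1+wR_2=wC_2+\lambda C(1)$. This exceeds (\ref{eq:kmf}) by at least
\begin{equation}\label{eq:loss}
\frac\lambda2\Big[\int_0^1\Big(\frac{Qs}{1+Qs}-\rho(s)\Big)\frac{ds}s+\int_1^2\rho(s)\frac{ds}s\Big].
\end{equation}
Let $z=1+\rho(1)\in[1,2]$. By (\ref{eq:scalar}), $\rho(s)\le z/s-1$ for $s\le1$, and $\rho(s)\ge z/s-1$ for $s\ge1$. Both integrands in (\ref{eq:loss}) are nonnegative, so the bracket is at least
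\[
\int_{z/2}^1\Big(2-\frac zs-\frac1{Qs}\Big)\frac{ds}s+\int_1^z\Big(\frac zs-1\Big)\frac{ds}s
\ge2\ln2-3\ln z+2z-3-\frac1Q .
\]
The right side is smallest at $z=3/2$, where it equals $\ln(32/27)-1/Q$. Now (\ref{eq:km}) gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:scheme}]
The points $\ln t_j$ form a uniformly shifted grid of spacing $2\ln2$. Hence, for measurable $\psi\ge0$,
\begin{equation}\label{eq:grid}
\E\sum_{j\in J}\psi(t_j)\ln2=\int_\cT\psi(t)\frac{dt}{2t}.
\end{equation}
Given $(\xi,X)$, the variable $X+D$ is uniform modulo $d_m$. So, given $\xi$, the vector $b=(b_j)_{j\in J}$ consists of independent fair bits and is independent of $X$. Write $n_J$ for the number of elements of $J$.

\emph{Step 1: the properties of $\Gamma$.} Fix $c\ge0$ and split $L=L'+L''$, where $L'$ contains the terms with $t_j>c$. Digit $j$ contributes variance $d_j^2/4=2t_j\ln2$. By (\ref{eq:grid}),
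\[
H(L'|\xi)=\int_{\cT\cap(c,\infty)}\frac{dt}{2t},\qquad
\E\Var(L''|\xi)=|\cT\cap(0,c]| .
\]
The chain rule and the Gaussian capacity formula give
\[
\Gamma(\sigma)\le H(L'|\xi)+\tfrac12\E\ln\big(1+\sigma\Var(L''|\xi)\big).
\]
Jensen's inequality now yields $\Gamma\le F$.

Similarly, $\E\Var(L|\xi)=P$. By (\ref{eq:immse}), linear estimation and Jensen's inequality,
\[
2\Gamma'(\sigma)\le\E\frac{\Var(L|\xi)}{1+\sigma\Var(L|\xi)}\le\frac{P}{1+\sigma P}.
\]
This is the stated monotonicity.

\emph{Step 2: conditioning on $U$.} Fix $\xi$. Subtracting $L$ from $X+D$ clears the digits in $J$ and leaves all other digits unchanged. Conversely, any number whose digits in $J$ vanish can be combined with any value of $b$. The posterior of $b$ given $(U,D)$ is therefore proportional to
\[
\exp\big(-(L(b)-O)^2/(2Q)\big),\qquad O:=D-U=L-X .
\]
Since $b$ is uniform and independent of $X$, this is also the posterior of $b$ given $O$ alone. Thus $(U,D)$ acts as an observation of $L$ in Gaussian noise, at gain $1/Q$.

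Let $Y=\sqrt sX+Z$ and $\sigma=s+1/Q$. Given $(U,D,\xi)$, the input $X$ is equivalent to $L$, and $Y$ is equivalent to $\sqrt sL+Z$. The gains of independent Gaussian observations add, so
\[
I(X;Y|U,D,\xi)=I(L;\sqrt sL+Z|O,\xi)=\Gamma(\sigma)-\Gamma(1/Q).
\]
Since $I(X;Y|D,\xi)=C(s)$, averaging over $s=S_2$ gives the formula for $\bar R_2$.

Given $(U,\xi)$, the vectors $V$ and $b$ determine each other. To recover $b$, use $b_j=V_j\oplus b_{j+1}$ from the largest $j\in J$ downward, reading the digits outside $J$ from $U$. Hence
\begin{equation}\label{eq:VU}
H(V|U,D,\xi)=\E n_J\ln2-\Gamma(1/Q).
\end{equation}

\emph{Step 3: estimating a Gray digit.} Given $(Y,D,\xi)$, the variable $X+D$ is Gaussian with variance $1/\sigma$ and mean $y=\E[X|Y]+D$. Given $\xi$, this mean is uniform modulo $d_m$.

As a function of $X+D$, the digit $V_j$ changes only at the odd multiples $z_k$ of $d_j$. It is determined by the indicators $\mathbf 1\{X+D\ge z_k\}$. Its conditional entropy is therefore at most
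\[
\sum_kh_b\big(\Phi(\sqrt\sigma(y-z_k))\big),
\]
where $h_b$ is the binary entropy in nats and $\Phi$ is the standard normal distribution function. This sum has period $2d_j$, which divides $d_m$. Its average over $y$ is $(2d_j\sqrt\sigma)^{-1}\int h_b(\Phi(z))\,dz$.

Integration by parts and the Cauchy--Schwarz inequality give
\[
\int_{-\infty}^\infty h_b(\Phi(z))\,dz=\E\Big[Z\ln\frac{\Phi(Z)}{1-\Phi(Z)}\Big]\le\frac\pi{\sqrt3},
\]
because the logarithm has the standard logistic law, with mean $0$ and variance $\pi^2/3$. Substituting $d_j^2=8t_j\ln2$, we obtain for each $\xi$
\[
H(V_j|Y,D)\le\min\{1,\beta/\sqrt{\sigma t_j}\}\ln2 .
\]
Let $\kappa(u)=(1-\beta/\sqrt u)^+$. Summing over $j$ and using (\ref{eq:grid}),
\begin{equation}\label{eq:K}
K(\sigma):=\E n_J\ln2-H(V|Y,D,\xi)\ge\int_\cT\kappa(\sigma t)\frac{dt}{2t}.
\end{equation}

\emph{Step 4: comparing $K$ with $F$.} Let $a=27\beta^2/4$. The ratio $\kappa(u)/u$ is largest at $\sqrt u=3\beta/2$, where it equals $1/a$. Thus
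\begin{equation}\label{eq:kappa}
\kappa(u)\le\min(1,u/a).
\end{equation}
Choose $c=a/\sigma$ in (\ref{eq:F}), and use the tangent bound $\ln(1+y)\le\ln a-1+(1+y)/a$. This gives
\[
F(\sigma)\le\int_\cT\min(1,\sigma t/a)\frac{dt}{2t}+\frac12\Big(\ln a-1+\frac1a\Big).
\]
Subtract (\ref{eq:K}). By (\ref{eq:kappa}) the resulting integrand is nonnegative, so we may enlarge $\cT$ to $(0,\infty)$:
\[
F(\sigma)-K(\sigma)\le\int_0^\infty\big[\min(1,u/a)-\kappa(u)\big]\frac{du}{2u}
+\frac12\Big(\ln a-1+\frac1a\Big).
\]
For large $\ell$,
\[
\int_0^\ell\min(1,u/a)\frac{du}{2u}=\frac12+\frac12\ln\frac\ell a,\qquad
\int_0^\ell\kappa(u)\frac{du}{2u}=\frac12\ln\frac\ell{\beta^2}-1+\frac\beta{\sqrt\ell}.
\]
Letting $\ell\to\infty$ gives
\[
F(\sigma)-K(\sigma)\le1+\ln\beta+\frac1{2a}=\Delta .
\]
Finally, by (\ref{eq:marton}) and (\ref{eq:VU}),
\[
\bar R_1=H(V|U,D,\xi)-H(V|Y_1,S_1,D,\xi)=\E K(S_1+1/Q)-\Gamma(1/Q).
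\]
Together with $K\ge F-\Delta$, this proves the bound on $\bar R_1$.
\end{proof}
\end{document}
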